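# A short proof that connectivity constrains quantum codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baspin and Krishna showed that a quantum LDPC stabilizer code has distance $d=O(s)$ if every subgraph of its connectivity graph has a balanced separator of at most $s$ vertices. Their proof passes through tree decompositions and the Dvořák–Norin theorem. We give a direct proof of about a page, using only linear algebra and Menger's theorem. For $2/3$-balanced separators it gives $d<105s$ for every stabilizer code that encodes at least one qubit, LDPC or not. For the same codes we show that the distance is at most the treewidth plus one. We also include short proofs of the two companion bounds: the bound on the code dimension and, for long codes with polynomial distance and strongly sublinear separators, the bound on transversal gates.

## 1 Introduction

The checks of a quantum code have to be measured on a device in which only some qubits can interact. It is therefore useful to know how much protection a given pattern of interactions can offer. For codes that are local in Euclidean space, Bravyi and Terhal [5] bounded the distance $d$. Bravyi, Poulin and Terhal [4] then bounded the dimension $k$, and Bravyi and König [3] restricted the logical gates.

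Baspin and Krishna [1] obtained bounds of all three kinds without an ambient space. They work with the *connectivity graph* $G$, which joins two of the $n$ qubits when a check acts on both. Its *separation profile* $s_G(r)$ is the number of vertices that suffices to cut any subgraph on at most $r$ vertices into balanced parts. Their central theorem states that LDPC codes obey
$$d=O(s_G(n)).\tag{1}$$

Their proof has two stages. The first contracts a tree decomposition from its leaves to show that $d\le\delta(\operatorname{tw}(G)+1)$, where $\delta$ is the maximum degree. The second quotes the theorem of Dvořák and Norin [8] that $\operatorname{tw}(G)=O(s_G(n))$.

Much of the difficulty lies in the second stage. Dvořák and Norin use the duality between treewidth and brambles, together with a specially normalized network flow. Chen [6] recently found the optimal constant within the same framework. Houdrouge, Miraftab and Morin [10] gave the most elementary proof we know of. It replaces flows by disjoint paths. It still has to estimate how a minimum cut is distributed over four levels of separators, and then restrict and glue tree decompositions.

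A shorter route is known in a special case. If $G$ is separated recursively, each piece has a boundary of size at most $s_G(n)+s_G(2n/3)+s_G(4n/9)+\cdots$. Baspin, Guruswami, Krishna and Li [2] used this to prove $d=O(n^c)$, with no degree assumption, when $s_G(r)=O(r^c)$ for all $r$ and a fixed $c>0$. See also Lu and Ding [13]. For a general profile this sum loses a factor $\log n$, so it does not give (1).

### 1.1 Summary of results

We prove (1) directly, for all profiles and all degrees (Theorem 6). The proof considers a smallest region that has a small boundary and supports a nontrivial logical operator. Two lemmas show that, if $d$ were large, there would be a smaller such region.

1. If fewer than $d$ qubits are deleted, including the boundary of the region, some remaining piece of the region still supports a nontrivial logical operator (Lemma 4).
2. The deleted qubits can be chosen so that every piece again has a small boundary (Lemma 5).

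The argument applies the separator hypothesis once, to a single subgraph. It involves no tree decomposition, bramble, flow or recurrence.

Several ingredients come from earlier work. Lemma 4 is a form of the Union and Expansion Lemmas of [4, 1]. Shrinking a region while controlling its boundary is the method of Robertson and Seymour [15]. Separating an auxiliary subgraph grown from the boundary is the idea of [8], and growing it by repeated use of Menger's theorem is the idea of [10].

The new step is to divide the boundary into blocks and to grow the subgraph *from one block at a time, in rotation*. When the growth stops, it is stopped by a cut smaller than one block. We can afford to delete the whole of such a cut, so we never need to know where it lies. This removes both the cut estimate and the nested separators of [10].

**Example:** Local graphs in the hyperbolic plane, one of the applications in [1], have $s_G(r)=O(\log r)$. Recursive separation gives only $d=O(\log^2 n)$ for them, while Theorem 6 recovers $d=O(\log n)$.

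Section 2 fixes notation and proves the two standard facts about codes that we need. Section 3.1 proves the distance bound. It also shows that $d\le\operatorname{tw}(G)+1$, which answers the first open question of [1] for stabilizer codes. For completeness, Sections 3.2 and 3.3 prove the bounds of [1] on the dimension and on transversal gates. Those two sections are compact versions of known arguments.

## 2 Background and Notation

### 2.1 Stabilizer codes

Let $V$ be a set of $n$ qubits. Up to phases, Pauli operators form the vector space $(\mathbb F_2^2)^V$. It carries the nondegenerate symplectic form $\langle L,M\rangle=\sum_v\langle L_v,M_v\rangle$, which vanishes exactly when $L$ and $M$ commute. Write $\mathcal P_U$ for the subspace supported in $U\subseteq V$, so that $\mathcal P_U^\perp=\mathcal P_{V\setminus U}$.

An $[[n,k,d]]$ stabilizer code is given by commuting generators that span a subspace $\mathcal S$ of dimension $n-k$. **We assume $k\ge1$ throughout.** The *logical operators* are the elements of $\mathcal S^\perp$, and those outside $\mathcal S$ are *nontrivial*. The distance $d$ is the smallest size of the support of a nontrivial logical operator.

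We call $U\subseteq V$ *correctable* if it supports no nontrivial logical operator. Sets of fewer than $d$ qubits are correctable, and so are subsets of correctable sets. The set $V$ is not correctable.

The *connectivity graph* $G$ has vertex set $V$. Two qubits are adjacent when some generator acts on both. We write $\partial U$ for the set of vertices outside $U$ that have a neighbor in $U$, and we identify connected components with their vertex sets.

The next two lemmas go back to [5, 4]. See [11] for the linear-algebraic view of the first.

**Lemma 1 (Cleaning).** *If $Y$ is correctable, every logical operator can be made to vanish on $Y$ by adding an element of $\mathcal S$.*

*Proof.* We have $\mathcal S^\perp\cap\mathcal P_Y\subseteq\mathcal S$. Taking orthogonal complements gives $\mathcal S^\perp\subseteq\mathcal S+\mathcal P_{V\setminus Y}$. ∎

**Lemma 2 (Union).** *If a logical operator $M$ is supported in $U$, its restriction $M_D$ to any component $D$ of $G[U]$ is logical. Hence $U$ is correctable if all these components are.*

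*Proof.* A generator $g$ that misses $D$ commutes with $M_D$. A generator $g$ that meets $D$ meets no other component, so $\langle g,M_D\rangle=\langle g,M\rangle=0$. The last claim follows from $M=\sum_D M_D$. ∎

### 2.2 Separators and disjoint paths

Fix $\alpha\in[2/3,1)$. A *separator* of a graph with vertex set $H$ is the middle part of a partition $H=A\sqcup S\sqcup B$ such that $|A|,|B|\le\alpha|H|$ and no edge joins $A$ to $B$.

The *separation profile* $s_G(r)$ is the least integer such that every subgraph of $G$ on at most $r$ vertices has a separator of at most that size. A one-vertex graph has no empty separator, so $1\le s_G(r)\le r$.

The only result of graph theory that our proofs use is the following [7, Theorem 3.3.1]. A single vertex counts as a path.

**Theorem 3 (Menger).** *Let $T,T'\subseteq V$ and let $p\ge1$ be an integer. Either $G$ contains $p$ vertex-disjoint paths from $T$ to $T'$, or some set of fewer than $p$ vertices meets every path from $T$ to $T'$.*

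## 3 Main results

### 3.1 Bound on the distance

We begin with the lemma about codes.

**Lemma 4.** *Suppose that $U$ is not correctable, that $\partial U\subseteq Y$, and that $|Y|<d$. Then some component of $G-Y$ lies in $U$ and is not correctable.*

*Proof.* Let $L$ be a nontrivial logical operator supported in $U$. Since $L\notin\mathcal S=(\mathcal S^\perp)^\perp$, some logical operator $M$ has $\langle L,M\rangle=1$. By Lemma 1 we may assume that $M$ vanishes on $Y$. Then $\langle L,M_D\rangle=1$ for some component $D$ of $G-Y$.

The operator $M_D$ is logical by Lemma 2. Because it anticommutes with $L$, it is nontrivial and $D$ meets $U$. As $D$ is connected and avoids $\partial U$, it lies in $U$. ∎

The second lemma concerns only the graph. Put
$$s=s_G(n),\qquad b=1+\Big\lceil\frac{2}{1-\alpha}\Big\rceil,\qquad q=bs .$$
For the usual value $\alpha=2/3$ we have $b=7$.

**Lemma 5.** *For every set $W$ of $2bq$ vertices there is a set $X$ of fewer than $q$ vertices such that each component of $G-X$ misses at least $q$ vertices of $W$.*

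*Proof.* Divide $W$ into $2b$ blocks of size $q$. Starting from $H=\emptyset$, visit the blocks in cyclic order. On a visit to a block $T$, look for $q-s$ disjoint paths from $T$ to $V\setminus H$. If they exist, cut each one off at its first vertex outside $H$, record these shortened paths, and add their $q-s$ endpoints to $H$. If they do not exist, stop.

Since $H$ grows, the process stops, say at the block $T$ after $t$ successful visits. The first $2b$ visits succeed and record only one-vertex paths, because the visited block is still disjoint from $H$. Thus $t\ge2b$, and each vertex of $W$ starts at most $\lceil t/(2b)\rceil\le t/b$ recorded paths. All recorded paths lie in $H$, and each of the $t(b-1)s$ vertices of $H$ is the endpoint of exactly one of them.

Separate $G[H]$ as $H=A\sqcup S\sqcup B$ with $|S|\le s$. At least $(1-\alpha)|H|\ge2ts$ recorded paths end outside $A$. At most $ts$ recorded paths meet $S$, since those from one visit are disjoint. So at least $ts$ of them lie entirely in $B$. Counting their starting points gives
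$$|W\cap B|\ \ge\ \frac{ts}{t/b}\ =\ q .$$
By symmetry, $|W\cap A|\ge q$.

By Menger's theorem, some set $Z$ of fewer than $q-s$ vertices meets every path from $T$ to $V\setminus H$. Take $X=Z\cup S$. A component of $G-X$ that meets $T$ lies in $H\setminus S$, and hence in $A$ or in $B$. Every component therefore misses one of the sets $T$, $W\cap A$, $W\cap B$, each of which has at least $q$ vertices. ∎

**Theorem 6.** *Every $[[n,k,d]]$ stabilizer code with $k\ge1$ and connectivity graph $G$ satisfies*
$$d<b(2b+1)\,s_G(n).$$
*For $\alpha=2/3$ this reads $d<105\,s_G(n)$. In particular, any family of such codes has $d=O(s_G(n))$, and has $d=O(n^c)$ if $s_G(r)=O(r^c)$ with $0\le c\le1$.*

*Proof.* Let $w=2bq$, and suppose to the contrary that $d\ge w+q$. Let $U$ be a smallest non-correctable set with $|\partial U|<w$. Such a set exists because $V$ qualifies, and it is nonempty. Since $n\ge d\ge w$, we can choose a set $W$ of exactly $w$ vertices that contains $\partial U$ and a vertex of $U$.

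Take $X$ from Lemma 5 and put $Y=W\cup X$, so that $|Y|<w+q\le d$. Lemma 4 gives a non-correctable component $D$ of $G-Y$ inside $U$. It is smaller than $U$, because $Y$ meets $U$.

Let $C$ be the component of $G-X$ that contains $D$. Every vertex of $\partial D$ lies in $X$ or in $W\cap C$. Hence
$$|\partial D|\le|X|+|W\cap C|<q+(w-q)=w,$$
contradicting the choice of $U$. ∎

This completes the proof of (1). The treewidth bound of [1] was not needed, but a sharper form of it also follows from Lemma 4.

Recall that a *tree decomposition* assigns a bag $Q(i)\subseteq V$ to each node $i$ of a tree. Each edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The number $\operatorname{tw}(G)+1$ is the least possible size of the largest bag.

**Corollary 7.** *Every stabilizer code with $k\ge1$ satisfies $d\le\operatorname{tw}(G)+1$.*

*Proof.* Suppose that all bags have fewer than $d$ vertices. Root the tree, and let $V_i$ consist of the vertices that occur only in bags at or below $i$. Then $\partial V_i\subseteq Q(i)$. Moreover, $V_i\setminus Q(i)$ is the disjoint union of the sets $V_j$ over the children $j$ of $i$, and no edge joins two of these sets.

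At the root $V_i=V$, so there is a deepest node $i$ with $V_i$ not correctable. Lemma 4 gives a connected non-correctable subset of $V_i\setminus Q(i)$. It lies in $V_j$ for some child $j$, a contradiction. ∎

**Remark:** We chose the constant in Theorem 6 to keep the proof short. For $\alpha=2/3$, Chen [6] proves $\operatorname{tw}(G)\le4s_G(n)-2$. Combined with that longer argument, Corollary 7 gives $d\le4s_G(n)-1$.

### 3.2 Bound on the code dimension

In this section, assume that $s_G(r)\le\beta r^c$ for $d\le r\le n$, where $\beta>0$ and $0\le c\le1$. Set
$$\eta=\beta d^{\,c-1}\sum_{0\le j\le\log_{1/\alpha}n}\alpha^{(1-c)j}.$$
The sum is always $O(\log n)$. It is $O(1)$ when $c$ is bounded away from $1$.

The partition below is the one used in [1]. In place of the recurrence solved there, we use a charging argument in the style of Lipton and Tarjan [12]. A similar count appears in [2, Lemma 3.3].

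**Lemma 8.** *Every $U\subseteq V$ can be made correctable by deleting at most $\eta|U|$ vertices.*

*Proof.* Start with the single piece $U$. While some piece has $r\ge d$ vertices, delete a smallest separator of it and replace the piece by the two sides. Pay for the deletion by charging $\beta r^{c-1}$ to each of the $r$ vertices.

The pieces in which a given vertex is charged, read from last to first, have sizes at least $d,\ d/\alpha,\ d/\alpha^2,\dots$, and at most $n$. So each vertex pays at most $\eta$. The final pieces have fewer than $d$ vertices and no edges between them, so their union is correctable by Lemma 2. ∎

**Theorem 9.** *Under the assumption above, $k\le\eta^2n$. In particular, if $d\ge2$ and $c_{\max}=\max_{d\le r\le n}\log_r s_G(r)$, then*
$$k=O\big(d^{\,2(c_{\max}-1)}\,n\log^2n\big).$$
*The factor $\log^2 n$ can be dropped if $c_{\max}\le c_0$ for a constant $c_0<1$.*

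*Proof.* Two applications of Lemma 8 give $V=A\sqcup B\sqcup C$ with $A,B$ correctable and $|C|\le\eta^2n$. It remains to prove the inequality $k\le|C|$ of [4].

By Lemma 1, a basis of $\mathcal S^\perp/\mathcal S$ has representatives $L_1,\dots,L_{2k}$ that vanish on $A$, and representatives $M_1,\dots,M_{2k}$ that vanish on $B$. The matrix $(\langle L_i,M_j\rangle)$ is invertible, since the form is nondegenerate on $\mathcal S^\perp/\mathcal S$. Only qubits in $C$ contribute to its entries. The restrictions of the $L_i$ to $C$ are therefore linearly independent, and $2k\le2|C|$.

For the remaining claims, take $\beta=1$ and $c=c_{\max}$. ∎

### 3.3 Bounds on transversal gates

A *transversal gate* is a tensor product of single-qubit unitaries that preserves the code space. On the code space, let $\mathcal K^{(0)}$ consist of the phases and $\mathcal K^{(1)}$ of the Pauli operators with arbitrary phases. For $j\ge2$, the level $\mathcal K^{(j)}$ of the Clifford hierarchy consists of the unitaries that conjugate every Pauli operator into $\mathcal K^{(j-1)}$.

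We recall the commutator argument of [3, 14].

**Lemma 10.** *If $V$ is partitioned into correctable sets $\Lambda_0,\dots,\Lambda_R$, then every transversal gate acts as an element of $\mathcal K^{(R)}$.*

*Proof.* We show by induction that a transversal gate $F$ supported in $\Lambda_0\cup\dots\cup\Lambda_j$ acts as an element of $\mathcal K^{(j)}$.

For $j=0$, expand $F$ in Pauli operators on $\Lambda_0$. Each of them either anticommutes with a stabilizer or is a stabilizer up to phase. Its compression to the code space is thus zero or a scalar, so $F$ acts as a phase.

For $j\ge1$, represent any logical Pauli operator by an $L$ that avoids $\Lambda_j$, using Lemma 1. Then $FLF^\dagger L^\dagger$ is a transversal gate supported in $\Lambda_0\cup\dots\cup\Lambda_{j-1}$. So on the code space $FLF^\dagger\in\mathcal K^{(j-1)}L$. If $j=1$, the action of $F$ commutes with every Pauli operator up to phase, and so belongs to $\mathcal K^{(1)}$. If $j\ge2$, the claim follows from $\mathcal K^{(j-1)}L=\mathcal K^{(j-1)}$. ∎

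**Theorem 11.** *Consider a family of stabilizer codes with $s_G(r)=O(r^c)$ uniformly and $d=\Theta(n^a)$, where $a,c\in(0,1)$ are fixed. For all sufficiently large $n$, every transversal gate acts as an element of $\mathcal K^{(R)}$, where*
$$R=\Big\lceil\frac{1-a}{a(1-c)}\Big\rceil .$$

*Proof.* Here $\eta=\Theta(d^{\,c-1})$. Use Lemma 8 to remove $R$ correctable sets in turn. At most $\eta^Rn=O(n^{1-aR(1-c)})$ qubits remain.

If $\frac{1-a}{a(1-c)}$ is not an integer, this number is $o(d)$. If it is an integer, then $\eta^Rn=O(d)$. In that case take the first set from Lemma 12 in Appendix A instead, which leaves $o(\eta^Rn)=o(d)$ qubits. In both cases the remainder is correctable for large $n$, and Lemma 10 applies. ∎

## 4 Conclusions

The bound $d=O(s_G(n))$ follows from a minimal counterexample, Menger's theorem and one balanced separator. It holds for every stabilizer code that encodes a qubit, whatever the degree of its connectivity graph. We close with two questions.

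1. What is the best constant in Theorem 6? The coefficient $4$ is optimal for treewidth [6], but codes need not attain it.
2. An appendix of [1] extends the distance bound to commuting-projector codes, which we have not treated. The structure of the code enters Theorem 6 only through Lemma 4. Does that lemma have an equally short proof in the wider setting?

## A The integer case of Theorem 11

The estimate in [1] requires $R>\frac{1-a}{a(1-c)}$, so an extra step is needed when this ratio is an integer. We use overlapping pieces as in Frederickson [9]. The idea of enlarging the first correctable set is taken from [2, Lemma 3.6]. This appendix plays no part in the bounds on the distance and the dimension.

**Lemma 12.** *Under the hypotheses of Theorem 11, there is a correctable set whose complement has $o(\eta n)$ vertices.*

*Proof.* Put $m=d/(2\eta)$, so that $m/d\to\infty$. Start with the piece $V$. While some piece has $r>m$ vertices, separate it as $A\sqcup S\sqcup B$ with $|S|\le\beta r^c$, and replace it by $A\cup S$ and $B\cup S$. For large $n$, both new pieces have at most $\frac{1+\alpha}{2}r$ vertices. Every edge remains inside some piece.

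Let the sizes of the final pieces add up to $n+E$, so that $E$ is the total size of the separators used. For each split piece of size $r$, charge $\beta r^{c-1}$ to every occurrence of a vertex in a final piece descended from it. There are at least $r$ such occurrences, so the charges cover $E$. As in Lemma 8, each occurrence pays $O(m^{c-1})=o(\eta)$ in total. Thus $E\le o(\eta)(n+E)$, which gives $E=o(\eta n)$.

Let $X$ be the set of vertices that lie in more than one final piece. Then $|X|\le E$ and $\sum_P|P\cap X|\le2E$, where $P$ ranges over the final pieces. The sets $P\setminus X$ are disjoint, no edge joins two of them, and $\partial(P\setminus X)\subseteq P\cap X$.

By Lemma 8, each $P\setminus X$ becomes correctable after deleting a set $Y_P$ of at most $\eta m=d/2$ vertices. There are two cases.

- If $|P\cap X|<d/2$, Lemma 4 with $Y=(P\cap X)\cup Y_P$ shows that $P\setminus X$ is already correctable. Keep all of it.
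- Otherwise delete $Y_P$ from $P\setminus X$, at a cost of at most $d/2\le|P\cap X|$ vertices.

The union of the sets kept is correctable by Lemma 2. Its complement has at most $|X|+\sum_P|P\cap X|\le3E=o(\eta n)$ vertices. ∎
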